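# Globally Optimal Least Squares Realization of Fixed Order in Almost Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least squares (LS) realization of an autonomous single-output linear time-invariant model of order $n$ from $N$ samples. Known exact methods enumerate the complex critical points of this non-convex problem. We show that, for fixed $n$, the global optimum can be found without this enumeration. We give a deterministic algorithm that, for every record $y$, returns a model whose squared misfit is within $\varepsilon\|y\|^2$ of the global minimum. Up to a factor polynomial in $\log(N/\varepsilon)$, of degree $O(n^2)$, it needs $N^{\max(1,\lfloor n/2\rfloor)}$ arithmetic operations in the worst case. Up to the same factor, it needs only $N$ operations on average when $y$ is the output of a system of order at most $N^{2/(5n)}$ plus Gaussian noise whose covariance has condition number at most $\log_2N$. Nothing is assumed about stability, pole separation or the signal-to-noise ratio, and the true order may differ from $n$. The constants are very large, so the result is asymptotic in nature.

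*Key words:* Least squares realization; Global optimization; Structured low-rank approximation; Average-case complexity.

## 1 Introduction

This paper studies what it costs to solve the *least squares (LS) realization problem* to global optimality. For a fixed model order and noisy data, the expected cost turns out to be almost proportional to the length of the record.

### 1.1 Problem formulation

Given $y=[y_0\ \cdots\ y_{N-1}]^{\mathsf T}\in\mathbb R^N$ and an order $n$ with $N>2n$, the problem is to determine

$$s_n(y)=\inf_{a,\,x}\ \|y-x\|^2\quad\text{subject to}\quad a(z)x_k=0,\quad k=0,\dots,N-n-1, \tag{1}$$

and a model that realizes this value. Here $a$ is a real monic polynomial of degree $n$, $z$ is the forward shift, and $\|\cdot\|$ is the 2-norm. A sequence $x$ satisfying the constraint is *model-compliant*, and $y-x$ is its *misfit*.

The optimal parameters are algebraic functions of the data, which an eigenvalue solver computes to a prescribed precision. We ask for the same: a deterministic procedure that is correct for every record, with a cost that is polynomial in the number of requested digits. We count arithmetic operations, square roots and comparisons on real numbers, and do not analyze rounding errors.

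### 1.2 Contributions and outline

Throughout, $n$ is fixed. The main results are:

1. We localize the poles of all global minimizers. Apart from real poles, each lies near a pole of a reference model or near one of the highest spectral peaks of that model's residual (Theorem 1).
2. We derive an algorithm that solves (1) to any precision for every record. Its cost is $N^{\max(1,\lfloor n/2\rfloor)}$ up to polylogarithmic factors, which is almost linear for $n\le3$ (Theorem 2).
3. For every fixed $n$, the *expected* cost is almost linear on records generated by a system of order at most $N^{2/(5n)}$ in Gaussian noise with a well-conditioned covariance (Theorem 2). This is our main contribution. The bound is uniform over the generating system and the noise level.
4. When noise is present, the computed sequence converges, with high probability, to the unique global minimizer (Corollary 1).

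Section 2 develops two estimates for model-compliant data. Section 3 localizes the optimal poles, and Section 4 gives the algorithm. Section 5 analyzes its behavior on noisy data. Section 6 discusses special cases, and Section 7 concludes.

### 1.3 Background and literature overview

Problem (1) is a structured low-rank approximation problem for Hankel matrices; see [8] for a survey. It is usually treated by local optimization, such as variable projection [9], whose iterations can be made very cheap [12]. For undamped sinusoids, the classical strategy is to refine the largest periodogram peaks [19]. The initial estimate must then be very accurate [18], and no finite-sample guarantee of global optimality results. Semidefinite relaxations are tight at low noise levels [5]. Fourier interpolation algorithms need no frequency separation, but approximate the misfit only up to a factor [4]. Example 1 shows that such a factor need not say anything about the minimizer.

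De Moor [6] reformulated (1) as a multiparameter eigenvalue problem (MEP). Lagauw, Vanpoucke and De Moor [13] derived a much smaller MEP and proved that its real eigentuples contain all minimizers. For generic weights in the norm, the number of complex critical points is [15]

$$\sum_{i=0}^n\binom{N-n}{i}\binom{N-n-1-i}{n-i}2^{n-i}\ \sim\ \frac{(3N)^n}{n!}.$$

This formula reproduces the counts $3N-5$ (for $n=1$) and $739$ (for $N=16$, $n=2$) reported in [13]. MEP solvers continue to improve [11,16], and contour methods can target a region around the real parameter space [10]. The question of whether realness can be exploited to scale up the exact solution is raised in [13]. We are not aware of an earlier method for (1) that guarantees global optimality at a cost whose exponent in $N$ is independent of $n$, uniformly in the poles and the noise level.

Several tools come from elsewhere. The covering of the pole plane and its Taylor expansions are those of Moroz [14]. The rational structure of the Fourier transform of an exponential sum is used in [7]. The principle that noise separates the best solution from its competitors is central to smoothed analysis [1], and the resampling of Gaussian noise in Section 5 is a standard device [3].

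## 2 Model Dynamics

We put $\ell=\lceil\log_2N\rceil$. The letter $C$ denotes constants that depend only on $n$, unless stated otherwise. Constants hidden by $O(\cdot)$ in exponents are absolute. The threshold $N_0=N_0(n)$ is taken so large that the finitely many inequalities of the form $C\ell^p\le\ell^q$ (with $p<q$) or $C\ell^{O(n)}\le N$ used below hold for $N\ge N_0$.

### 2.1 Kernel and frequency representation

A *model* of order $m$ is a multiset $\Lambda$ of $m$ poles in $\mathbb C\cup\{\infty\}$ that is closed under conjugation. A pole contributes the factor $z-\lambda$ if $|\lambda|\le1$, and $z/\lambda-1$ otherwise. Let $a_\Lambda$ be the product of these factors, of formal degree $m$, and let $T_\Lambda$ be its $(N-m)\times N$ banded Toeplitz matrix.

The kernel $\mathcal K_\Lambda\subset\mathbb C^N$ of $T_\Lambda$ is spanned by (confluent) Vandermonde vectors; we put $\mathcal K_\Lambda=\mathbb C^N$ if $m\ge N$. The orthogonal projector $P_\Lambda$ onto it is real and depends continuously on $\Lambda$. We have $\mathcal K_\Lambda+\mathcal K_{\Lambda'}\subset\mathcal K_{\Lambda\uplus\Lambda'}$. If the two models share no pole and their orders sum to at most $N$, the sum is direct and equality holds.

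Let $\mathcal X_m$ be the closed set of real vectors that lie in $\mathcal K_\Lambda$ for some model of order at most $m$. Then $\mathcal X_m+\mathcal X_{m'}\subset\mathcal X_{m+m'}$ and

$$s_n(y)=\min_{x\in\mathcal X_n}\|y-x\|^2=\|y\|^2-\max_{|\Lambda|\le n}\|P_\Lambda y\|^2.$$

A *global minimizer* is a nearest point $\hat y\in\mathcal X_n$, and $\tilde y=y-\hat y$ is its misfit. Allowing poles at infinity guarantees that one exists.

We call the $N$th roots of unity *nodes* and write $Fx(\omega)=N^{-1/2}\sum_kx_k\omega^{-k}$ for the unitary Fourier transform. Cyclic filtering of $x\in\mathcal K_\Lambda$ by $a_\Lambda$ gives a sequence that vanishes outside its last $m$ entries. Hence there is a polynomial $b$ of degree less than $m$ with

$$a_\Lambda(\omega)\,Fx(\omega)=\omega\,b(\omega)\quad\text{at every node }\omega. \tag{2}$$

### 2.2 Distant poles

Give each pole an angle $\theta=\arg\lambda\in(-\pi,\pi]$, with $\theta=0$ at $0$ and $\infty$, and a width

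$$w=\max\{1/N,\ 1-\min(|\lambda|,1/|\lambda|)\}.$$

Let $d(\lambda,\lambda')$ be the hyperbolic distance between the points $(1-w)e^{i|\theta|}$ and $(1-w')e^{i|\theta'|}$ of the unit disk. This is a pseudometric with $d(\lambda,\bar\lambda)=d(\lambda,1/\lambda)=0$. Points $p,q$ at hyperbolic distance $d$ satisfy $\cosh^2(d/2)=|1-\bar pq|^2/((1-|p|^2)(1-|q|^2))$. Therefore

$$e^{d(\lambda,\lambda')}\le\frac{4\Delta^2}{ww'},\qquad \Delta=w+w'+|\theta-\theta'|, \tag{3}$$

where differences of angles are measured along the circle.

**Lemma 1 (Near-orthogonality)** *Let $N\ge16m^2$, and let $\Lambda,\Lambda'$ have order at most $m$. If every pole of $\Lambda$ is at distance at least $\varrho$ from every pole of $\Lambda'$, then*

$$|\langle x,x'\rangle|\le C_m\,e^{-\varrho/4}\|x\|\|x'\|\qquad(x\in\mathcal K_\Lambda,\ x'\in\mathcal K_{\Lambda'}),$$

*where $C_m$ depends only on $m$.*

**PROOF.** We first show that, at every node $\omega=e^{i\theta}$,

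$$|Fx(\omega)|^2\le\frac{C_m\|x\|^2}{N}\sum_i\frac{w_i}{(w_i+|\theta-\theta_i|)^2}. \tag{4}$$

Let $\mu_i=\lambda_i$ if $|\lambda_i|\le1$ and $\mu_i=1/\bar\lambda_i$ otherwise, so that $|a_\Lambda(\omega)|=\prod_i|\omega-\mu_i|$. Put $A=16m^2$ and $p_i=(1-\max(w_i,A/N))e^{i\theta_i}$. Then $|\mu_i-p_i|\le A/N\le|\omega-p_i|$, so $|\omega-\mu_i|\le2|\omega-p_i|$. By (2), the function $f=b/\prod_i(z-p_i)$ satisfies $|f|\le2^m|Fx|$ at the nodes.

Let $E$ be the mean of $|f|^2$ over the unit circle. Expand $f$ in the orthonormal Takenaka–Malmquist basis [20]

$$\frac{\sqrt{1-|p_i|^2}}{z-p_i}\prod_{j<i}\frac{1-\bar p_jz}{z-p_j}.$$

The Cauchy–Schwarz inequality gives $|f|^2\le E\sum_i\Pi_i$ on the circle, where $\Pi_i(\omega)=(1-|p_i|^2)/|\omega-p_i|^2\le2N/A$.

The function $|f|^2$ has at most $4m$ monotone pieces on the circle. Its total variation is thus at most $8m^2NE/A=NE/2$, so its average over the nodes differs from $E$ by at most $E/2$. It follows that $E\le2\cdot4^m\|x\|^2/N$.

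If $|\omega-\mu_i|\ge1/N$ for all $i$, then $|\omega-p_i|\le(1+A)|\omega-\mu_i|$. In that case $|Fx(\omega)|\le(1+A)^m|f(\omega)|$. At any other node, some $\Pi_i(\omega)$ is at least $N/C_m$, and we use $|Fx(\omega)|\le\|x\|$. Both cases give $|Fx|^2\le C_m\|x\|^2N^{-1}\sum_i\Pi_i$. Since $\Pi_i\le C_mw_i/(w_i+|\theta-\theta_i|)^2$, this proves (4).

By Parseval's identity, it remains to bound $N^{-1}\sum_\omega\sqrt{ww'}/(DD')$ for one pole of each model. Here $D$ is $w$ plus the angular distance from the node to the first pole, and $D'$ is defined likewise. We have $D+D'\ge\Delta$, so at nodes with $D'\ge D$,

$$1/(DD')\le(2/\Delta)^{3/4}D^{-5/4}.$$

Since $w\ge1/N$, the average of $D^{-5/4}$ over the nodes is $O(w^{-1/4})$. These nodes therefore contribute $O\big((w/\Delta)^{1/4}(w'/\Delta)^{1/2}\big)=O\big((ww'/\Delta^2)^{1/4}\big)$. The other nodes are treated symmetrically, and (3) finishes the proof. ∎

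### 2.3 The peak of a sequence

For $r\in\mathbb R^N$, define the norms

$$\Gamma_m(r)=\max_{|\Lambda|\le m}\|P_\Lambda r\|,\qquad \gamma(r)=\max_\lambda\|P_{\{\lambda,\bar\lambda\}}r\|,$$

where a real $\lambda$ is counted twice. We call $\gamma(r)$ the *peak* of $r$. Poles at the nodes show that

$$\|r\|/\sqrt N\le\gamma(r)\le\Gamma_2(r)\le\|r\|. \tag{5}$$

Note also that $\Gamma_m(x)=\|x\|$ for $x\in\mathcal X_m$.

**Lemma 2** *Let $W(r)$ be the maximum of $|I|^{-1/2}\big|\sum_{\omega\in I}Fr(\omega)\big|$ over all arcs $I$ of consecutive nodes. There is an absolute constant $c$ such that, for all $m\ge1$,*

$$\Gamma_m(r)\le c\sqrt{m\ell}\;W(r)\le c^2\sqrt{m\ell}\;\gamma(r).$$

**PROOF.** Let $x\in\mathcal X_m$, and let $u$ be the positive or negative part of $\operatorname{Re}Fx$ or $\operatorname{Im}Fx$. By (2), the condition $u(\omega)>t$ is the positivity of a trigonometric polynomial of degree at most $m$, except at the nodes where $a_\Lambda$ vanishes. So for $t>0$ the set $E_t=\{u>t\}$ is a union of at most $3m$ disjoint arcs. (This is trivial if $m\ge N$.) Hence $|\sum_{E_t}Fr|\le W(r)\sqrt{3m|E_t|}$.

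If $u_1\ge u_2\ge\cdots$ are the values of $u$, then

$$\int_0^\infty\sqrt{|E_t|}\,dt\le\sum_j\frac{u_j}{\sqrt j}\le\sqrt{1+\ln N}\,\|x\|.$$

Summing over the four choices of $u$ bounds $\langle r,x\rangle$ and proves the first inequality.

For the second, fix an arc $I$. Consider the rectangle in the $\zeta$-plane with $|\operatorname{Re}\zeta|\le|I|/N$, whose imaginary part runs over the angles of $I$ extended by $\pi/N$ at both ends. By the residue theorem, the indicator of $I$ equals $\frac1{2\pi i}\oint\phi_\zeta\,d\zeta$, where $\phi_\zeta(\omega)=\omega/(e^\zeta-\omega)$.

Each $\phi_\zeta$ is the transform of a multiple of the Vandermonde vector with pole $e^\zeta$. Thus $|\langle Fr,\phi_\zeta\rangle|\le\gamma(r)\|\phi_\zeta\|$. The contour stays at distance at least $1/N$ from the singularities, so summation over the nodes gives $\|\phi_\zeta\|^2=O(N/|\operatorname{Re}\zeta|)$. Consequently $\oint\|\phi_\zeta\|\,|d\zeta|=O(\sqrt{|I|})$. ∎

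**Lemma 3** *Let $N\ge N_0$, and let $\xi$ be a centered Gaussian vector with covariance at most $\sigma^2\ell I$. Then $\Gamma_n(\xi)\le\sigma\ell^2$ with probability at least $1-N^{-2n}$.*

**PROOF.** There are at most $N^2$ arcs. Each normalized arc sum has Gaussian real and imaginary parts of variance at most $\sigma^2\ell$. A union bound gives $W(\xi)\le C\sigma\ell$ with the stated probability. Lemma 2 then gives $\Gamma_n(\xi)\le C\sigma\ell^{3/2}\le\sigma\ell^2$. ∎

**Example 1** *Let $y$ be white Gaussian noise of unit variance. With high probability, $\|y\|^2\ge N/2$ and $s_n(y)\ge\|y\|^2-\ell^4$. The zero sequence is then optimal up to a factor $1+O(\ell^4/N)$. The competition between models takes place at the scale of the peak of the misfit, which is far below its norm.*

## 3 Characterizing Optimality

### 3.1 Cells and local gains

Following [14], we cover the closed unit disk by $\ell+1$ rings of disks. Ring $j$ has $2^{j+4}$ equally spaced centers, starting on the positive real axis.

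- For $j<\ell$, the centers have modulus $1-\frac34 2^{-j}$ and the radius is $\frac38 2^{-j}$.
- For $j=\ell$, the modulus is $1-2^{-\ell-1}$ and the radius is $\frac34 2^{-\ell}$.

Each disk gives an *inner cell* in the coordinate $t=\lambda$ and an *outer cell* in the coordinate $t=1/\lambda$. Four properties follow directly:

- There are at most $128N$ cells, and they cover the sphere. The $4(\ell+1)$ *real cells*, which are those with a real center, cover $\mathbb R\cup\{\infty\}$.
- Each cell has $d$-diameter bounded by an absolute constant.
- A $d$-ball of radius $\varrho$ contains $O(e^\varrho)$ centers, because a hyperbolic ball of that radius is covered by $O(e^\varrho)$ unit balls.
- Each disk, with its radius doubled, lies in $|t|\le1+1/N$.

A *configuration* is a list of slots. A *real slot* is a real pole that ranges over a real cell. A *pair slot* is a pair $\lambda,\bar\lambda$ with $\lambda$ ranging over any cell. Every model belongs to some configuration. A configuration of order $n$ has at most $\lfloor n/2\rfloor$ pair slots, and this is where realness is exploited.

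We fix the parameters

$$R=40\ln\ell,\qquad K=\ell^{40(n+3)},\qquad\eta=\ell^{-8},$$

so that $e^{-R/4}=\ell^{-10}$. For $N\ge N_0$, fewer than $K$ centers lie within distance $(n+2)R$ of any given $3n$ points.

Two cells are *neighbors* if their centers are within distance $nR$. A model is *local at $Q$* if it belongs to a configuration that uses only neighbors of $Q$. Its poles then lie within $(n+1)R$ of the center of $Q$. For $2\le m\le n$, the *local gain* is the seminorm

$$G_m(Q;r)=\max\{\|P_\Lambda r\|:\ \Lambda\text{ is local at }Q,\ |\Lambda|\le m\}\le\Gamma_n(r).$$

### 3.2 The poles of a global minimizer

Fix a *reference* $x_0\in\mathcal X_n$ with model $\Lambda_0$. Put $r=y-x_0$, $\gamma=\gamma(r)$ and $G_m(Q)=G_m(Q;r)$. Let $U_m$ be the $K$th largest of the numbers $G_m(Q)$.

Let $\hat y$ be a global minimizer with model $\Lambda$. Join two points of $\Lambda\uplus\Lambda_0$ if their distance is at most $R$. We call the connected components that contain no point of $\Lambda_0$ the *free clusters* $\Lambda_1,\dots,\Lambda_k$. All other poles of $\Lambda$ lie within $nR$ of $\Lambda_0$.

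Each $\Lambda_j$ is a model, of some order $m_j$, and has diameter at most $(n-1)R$. It is therefore local at any cell $Q_j$ that contains one of its poles. A cluster of order one is a real pole.

**Theorem 1 (Localization)** *Let $n\ge2$ and $N\ge N_0$.*

*(1) Let $S$ be a set of indices with $m_j\ge2$, and for each $j\in S$ let $\mathcal T_j$ be any set of $K$ cells. There are cells $Q_j'\in\mathcal T_j$ and a sequence $x'\in\mathcal X_n$ such that*

$$\|y-x'\|^2\le s_n(y)+\sum_{j\in S}\big(G_{m_j}(Q_j)^2-G_{m_j}(Q_j')^2\big)+\eta\gamma^2. \tag{6}$$

*The model of $x'$ arises from $\Lambda$ by replacing each $\Lambda_j$, $j\in S$, with a model that is local at $Q_j'$.*

*(2) Every free cluster with $m_j\ge2$ satisfies*

$$G_{m_j}(Q_j)^2\ge U_{m_j}^2-\eta\gamma^2\qquad\text{and}\qquad G_{m_j}(Q_j)\ge\tfrac13\gamma(\tilde y)-\eta\gamma. \tag{7}$$

**PROOF.** Put $\Phi(h)=2\langle r,h\rangle-\|h\|^2$, so that $\|y-x_0-h\|^2=\|r\|^2-\Phi(h)$. For $h=\hat y-x_0\in\mathcal X_{2n}$ we have $\Phi(h)\ge0$. By Lemma 2,

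$$\|h\|\le2\Gamma_{2n}(r)\le C\sqrt\ell\,\gamma.$$

Split $h=h_0+h_1+\dots+h_k$, where $h_j\in\mathcal K_{\Lambda_j}$ is the component of $\hat y$ in the $j$th free cluster. The poles of different terms are more than $R$ apart. By Lemma 1, the terms are orthogonal up to a relative error $C\ell^{-10}$. In particular, each has norm at most $C\sqrt\ell\,\gamma$.

Treat the indices $j\in S$ one at a time. Choose $Q_j'\in\mathcal T_j$ with its center farther than $(n+2)R$ from $\Lambda_0$, from $\Lambda$ and from the replacement poles already chosen. This is possible because there are at most $3n$ such points. Let $\Lambda_j'$ attain $G_{m_j}(Q_j')$, and put $h_j'=P_{\Lambda_j'}r$. Then $\|h_j'\|\le C\sqrt\ell\,\gamma$, and

$$\Phi(h_j')=G_{m_j}(Q_j')^2,\qquad \Phi(h_j)\le\|P_{\Lambda_j}r\|^2\le G_{m_j}(Q_j)^2.$$

Let $x'=\hat y+\sum_{j\in S}(h_j'-h_j)$, which lies in $\mathcal X_n$. In both $\hat y-x_0$ and $x'-x_0$, the poles of different terms are at least $R$ apart. So in both sums $\Phi$ is additive up to cross terms of total size $C\ell^{-9}\gamma^2\le\eta\gamma^2/2$. This proves (6).

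The first inequality in (7) follows by taking $S=\{j\}$, letting $\mathcal T_j$ be the $K$ cells of largest gain, and using $\|y-x'\|^2\ge s_n(y)$.

For the second, let $u$ be the projection of $\tilde y$ that attains $\gamma(\tilde y)$. Since $m_j\ge2$, the sequence $\hat y-h_j+u$ lies in $\mathcal X_n$. Optimality gives $\hat y=P_\Lambda y$, hence $\tilde y\perp h_j$, and

$$0\le\|\tilde y+h_j-u\|^2-\|\tilde y\|^2\le\|h_j\|^2+2\|h_j\|\|u\|-\|u\|^2.$$

Thus $\|h_j\|\ge(\sqrt2-1)\|u\|\ge\gamma(\tilde y)/3$. Finally, $r=\tilde y+h$ gives

$$\langle r,h_j\rangle=\|h_j\|^2+\langle h-h_j,h_j\rangle\ge\|h_j\|(\|h_j\|-\eta\gamma).$$

Therefore $G_{m_j}(Q_j)\ge\|h_j\|-\eta\gamma$. ∎

The bound $\|h_j\|\ge\gamma(\tilde y)/3$ is a quantitative relative of [13, Lemma 3], which states that minimizers have no idle modes.

## 4 Global Solution Procedure

### 4.1 Optimizing over one configuration

We use the following result of Renegar [17]. The feasibility of $p$ real polynomial inequalities of degree at most $D$ in $m$ variables can be decided with $(pD)^{O(m)}$ arithmetic operations and comparisons.

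**Lemma 4** *Let $\|r\|\le1$, $0<\delta<1$ and $L=\log(N/\delta)$. After $CNL^3$ operations of preprocessing, the following can be computed in $CL^{O(n)}$ operations for any configuration of order $m\le n$:*

- *a number $g$ within $\delta$ of the maximum of $\|P_\Lambda r\|^2$ over the configuration;*
- *a model $\Lambda'$ of order $m$, with distinct finite poles, such that $\|P_{\Lambda'}r\|^2\ge g-\delta$.*

**PROOF.** Write each pole as $\beta/\alpha$, with $(\alpha,\beta)=(1,t)$ in an inner cell and $(t,1)$ in an outer cell. The configuration is described by $m$ real variables. On the doubled disks, $|t|^k<3$ for $k\le N$.

*Continuity.* Up to a scalar, $T_\Lambda$ is a product of $m$ bidiagonal matrices. Each contains a square triangular submatrix whose inverse has entries of modulus at most $3$. Hence the smallest singular value of the product is at least $(3N)^{-m}$. It follows that $P_\Lambda=I-T_\Lambda^{\mathsf H}(T_\Lambda T_\Lambda^{\mathsf H})^{-1}T_\Lambda$ is $N^C$-Lipschitz in the variables.

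*Separation.* Let $\delta'=\delta N^{-C}$ with $C$ sufficiently large. Call $\Lambda$ separated if $|\alpha_i|\ge\delta'$ and $|\alpha_i\beta_j-\alpha_j\beta_i|\ge\delta'$ for all $i\ne j$. Given the earlier poles, these conditions exclude boundedly many disks of radius $O(\delta')$ and, for a pair slot, a strip of width $\delta'$. Moving the poles one at a time by $C\delta'$ within their slots therefore makes any model separated. Restricting to separated models thus changes the maximum by at most $\delta/4$.

Let $V$ have the columns $[\beta_i^k\alpha_i^{N-1-k}]_{k=0}^{N-1}$. Consider the coefficient vector of $z^e\prod_{j\ne i}(\alpha_jz-\beta_j)$, where $e=0$ if pole $i$ is inner and $e=N-m$ if it is outer. It annihilates all columns but the $i$th, on which its value has modulus at least $(\delta')^{m-1}$. So for separated models, the smallest singular value of $V$ is at least $(\delta')^m/C$.

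*Truncation.* We have $\|P_\Lambda r\|^2=f^{\mathsf H}H^{-1}f$ with $f=V^{\mathsf H}r$ and $H=V^{\mathsf H}V$. The entries of $f$ and $H$ are polynomials in one or two of the variables $t_i,\bar t_i$, and are $O(N)$ on the doubled disks. Truncating their Taylor series about the centers at degree $D$ in each variable gives errors $O(N2^{-D})$. With $D=CL$, the truncated $H$ remains positive definite on separated models, and the objective changes by at most $\delta/4$.

For one ring and one derivative order, the Taylor coefficients of $\sum_kr_kt^k$ at all centers follow from weighting the samples, folding them modulo the number of centers, and one fast Fourier transform. The same holds for the reversed polynomial. This is the preprocessing.

The entries of $H$ have the form $S_N=\sum_{k<N}u^kv^{N-1-k}$, with $(u,v)=(t\bar t',1)$ or $(t,\bar t')$. Their truncations follow from $O(\ell)$ multiplications of truncated series, using $S_{2k}=S_k(u^k+v^k)$ and $S_{k+1}=vS_k+u^k$.

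*Decision.* After multiplication by the determinant of the truncated $H$, the existence of a separated model with truncated objective at least $g$ becomes a system of $C$ polynomial inequalities. They have degree $CL$ in $m$ variables, so [17] decides the system in $CL^{O(n)}$ operations. Bisection determines $g$. Further bisection on the variables locates a feasible point to within $\delta'/C$, which suffices by continuity. ∎

### 4.2 The algorithm

Scale the data so that $\|y\|=1$, and put $\delta=\varepsilon/N^2$. Lemma 4 provides two subroutines.

- **Scan**$(r)$ computes $g$ within $\delta$ of $\gamma(r)^2$. It also computes $g_m(Q)$ within $\delta$ of $G_m(Q;r)^2$, for all cells and all $2\le m\le n$.
- **Search**$(\mathcal L)$ treats, with data $y$, every configuration of order at most $n$ whose pair slots use cells in $\mathcal L$. Real slots are unrestricted. It returns the model $\Lambda'$ with the largest computed value, together with $P_{\Lambda'}y$. This model is within $2\delta$ of the best one searched.

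For a set $\mathcal T$ of cells, let $\mathcal L(\mathcal T)$ consist of the neighbors of cells in $\mathcal T$ and the cells centered within $(n+1)R$ of a pole of the current reference.

**Algorithm 1**

1. If $n=1$ or $N<N_0$, return Search(all cells).
2. Set $x_0=0$, with the empty model. Repeat $\lceil\log_2(2\sqrt{N/\varepsilon})\rceil$ times:
   - Run Scan$(y-x_0)$. Let $\mathcal T$ contain, for each $m$, the $K$ cells with the largest $g_m$.
   - Replace $x_0$ by Search$(\mathcal L(\mathcal T))$.
   - If $\|y-x_0\|^2\le\varepsilon$, return $x_0$.
3. Run Scan$(y-x_0)$, and let $u_m$ be the $K$th largest $g_m(Q)$. Let $\mathcal T$ be the set of *surviving* cells: those for which some $m$ satisfies
$$g_m(Q)\ge\max\{g/\ell^2,\ u_m-2\eta g\}. \tag{8}$$
4. Return Search$(\mathcal L(\mathcal T))$.

A returned model of order less than $n$ is padded with poles at zero.

**Theorem 2** *Fix $n\ge1$. Let $N>2n$, $0<\varepsilon<1$ and $L=\log(N/\varepsilon)$.*

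*(1) For every $y\in\mathbb R^N$, Algorithm 1 returns a real monic $a$ of degree $n$ and a model-compliant $x$ with*

$$\|y-x\|^2\le s_n(y)+\varepsilon\|y\|^2.$$

*(2) For every $y$, it uses at most $C\,N^{\max(1,\lfloor n/2\rfloor)}L^{O(n^2)}$ operations.*

*(3) Let $y=y_0+\xi$, where $y_0\in\mathcal X_M$ is arbitrary and $M\ge1$. Let $\xi$ be centered Gaussian with a covariance $\Sigma$ satisfying $\sigma^2I\preceq\Sigma\preceq\sigma^2\ell I$ for some $\sigma\ge0$. Then the expected number of operations is at most*

$$C\,\big(N+M^{5\lfloor n/2\rfloor}\big)\,L^{O(n^2)}.$$

*The algorithm is not given $M$, $\sigma$ or $\Sigma$, and the constant $C$ depends only on $n$.*

We prove the first two claims here. The third is proved in Section 5.2.

**PROOF of (1) and (2).** Step 1 and the early return in Step 2 are clearly correct. Otherwise $\|y-x_0\|^2>\varepsilon$ at every scan, so (5) gives

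$$\gamma^2>\varepsilon/N,\qquad\delta\le\gamma^2/N. \tag{9}$$

Let $\hat y$ be any global minimizer, and consider one round of Step 2. Apply Theorem 1(1), with $S$ indexing the free clusters of order $m_j\ge2$ for which $Q_j$ is not among the $K$ cells selected for $m_j$. Take those $K$ cells as $\mathcal T_j$. Each term of the sum in (6) is then at most $2\delta$, and the model of $x'$ is among those searched. The new reference $x_0^+$ therefore satisfies

$$\|y-x_0^+\|^2\le s_n(y)+\gamma^2/4.$$

With $e=x_0^+-\hat y\in\mathcal X_{2n}$, this reads $\|e\|^2-2\langle\tilde y,e\rangle\le\gamma^2/4$. Hence $\|e\|\le2\Gamma_{2n}(\tilde y)+\gamma/2$, and Lemma 2 gives

$$\gamma(y-x_0^+)\le\gamma(\tilde y)+\|e\|\le C\sqrt\ell\,\gamma(\tilde y)+\gamma/2.$$

Initially $\gamma\le1$. At the end of Step 2 we thus have $\gamma\le C\sqrt\ell\,\gamma(\tilde y)+\frac12\sqrt{\varepsilon/N}$. By (9), this implies $\gamma\le C\sqrt\ell\,\gamma(\tilde y)$.

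In Step 3, the second inequality of (7) now gives $G_{m_j}(Q_j)\ge2\gamma/\ell$ for each free cluster with $m_j\ge2$. Together with the first inequality of (7) and with (9), this shows that $Q_j$ satisfies (8). So every non-real pole of $\hat y$ lies, up to conjugation, in a cell of $\mathcal L(\mathcal T)$. Step 4 therefore searches a configuration that contains the model of $\hat y$. This proves (1).

A cell has $\ell^{O(n)}$ neighbors, which can be listed from their ring and angle indices. A scan therefore costs $CNL^{O(n^2)}$ operations. A search costs

$$C\big(N+|\mathcal L|^{\lfloor n/2\rfloor}\big)L^{O(n)}. \tag{10}$$

In Step 2 we have $|\mathcal L|\le C\ell^{O(n)}$, and there are $O(L)$ rounds. In Steps 1 and 4 we have $|\mathcal L|\le128N$. This proves (2). ∎

## 5 Noise and the Number of Surviving Cells

Only Step 4 can take more than almost linear time, and it does so only if many cells survive. By (8) and (9), a cell that survives for the order $m$ satisfies $G_m(Q)\ge\gamma/(2\ell)$ and $G_m(Q)^2\ge U_m^2-3\eta\gamma^2$. Hence

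$$G_m(Q)\ge\frac{\gamma}{2\ell}\qquad\text{and}\qquad G_m(Q)\ge U_m-\frac{6\gamma}{\ell^7}. \tag{11}$$

These conditions are invariant under scaling, so we drop the normalization of $y$. If the peak $\gamma$ is far above the noise level, few cells pass the first test. If it is not, we show that noise prevents many cells from passing the second.

In Sections 5.1 and 5.2 we assume $n\ge2$ and $N\ge N_0$.

### 5.1 Noise breaks ties

A *witness* for $G_m(Q;z)$ is a real unit vector $e$ in the kernel of a local model of order at most $m$, with $\langle z,e\rangle=G_m(Q;z)$. Call a set of cells *$k$-spread* if their centers are pairwise at distance at least $2(n+1)R+4\ln(C_nk)$, with $C_n\ge1$ the constant of Lemma 1. We use two facts.

- **(a)** Witnesses of different cells in a $k$-spread set have inner products of modulus at most $1/k$, by Lemma 1. The Gram matrix of at most $k$ of them thus has norm at most $2$.
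- **(b)** Any set of more than $Ck^5\ell^{80(n+1)}$ cells contains $k$ cells that are $k$-spread. This follows by greedy selection.

**Lemma 5** *Let $2\le m\le n$, $b\in\mathbb R^N$ and $\sigma>0$. Let $z=b+\sigma\zeta$ with $\zeta$ standard Gaussian, and let $U'$ be the $2K$th largest of the numbers $G_m(Q;z)$. With probability at least $1-3N^{-2n}$, at most $C\ell^{O(n)}$ cells satisfy*

$$G_m(Q;z)>U'-2\sigma\ell^{-2}.$$

**PROOF.** Assume $\sigma=1$. Let $p$ be the probability that a standard Gaussian variable exceeds $7$. Put $k=2K$ and $k'=\lceil4k/p\rceil$. For $j\le k'$, define

$$V_j(z)=\max_{\mathcal S}\ \min_{Q\in\mathcal S}G_m(Q;z),$$

where $\mathcal S$ ranges over the $k'$-spread sets of $j$ cells. Such sets exist by (b), and $V_k(z)\le U'$. It suffices to prove that, with the stated probability,

$$V_k(z)\ge V_{k'}(z)+2\tau,\qquad\tau=\ell^{-2}. \tag{12}$$

Indeed, if more than $C(k')^5\ell^{80(n+1)}$ cells had gain above $U'-2\tau$, then (b) would give $V_{k'}(z)>V_k(z)-2\tau$.

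Let $\nu$ be an independent standard Gaussian vector, and put

$$\rho=\sqrt{1-\tau^2},\qquad \zeta'=\rho\zeta+\tau\nu,\qquad\nu'=\tau\zeta-\rho\nu,\qquad z'=b+\zeta'.$$

Then $\zeta'$ and $\nu'$ are independent standard Gaussian vectors, and $\zeta=\rho\zeta'+\tau\nu'$. By Lemma 3, both $\Gamma_n(\zeta)$ and $\Gamma_n(\zeta')$ are at most $\ell^2$, except with probability $2N^{-2n}$. Since $1-\rho\le\tau^2$, every unit vector $e\in\mathcal X_n$ then satisfies

$$\langle z',e\rangle\ge\langle z,e\rangle+\tau\langle\nu,e\rangle-\tau,\qquad\langle z,e\rangle\ge\langle z',e\rangle+\tau\langle\nu',e\rangle-\tau. \tag{13}$$

We use Gaussian concentration [2, Theorem 5.6]: a $B$-Lipschitz function of a standard Gaussian vector falls below its mean by $u$ or more with probability at most $e^{-u^2/(2B^2)}$. Let $\varphi_t$ be the ramp that is $0$ up to $t$, is $1$ from $t+1$ on, and is linear in between. By (a), for $j\le k'$ witnesses from a $k'$-spread set, the function $\sum_i\varphi_t(\langle\cdot,e_i\rangle)$ is $\sqrt{2j}$-Lipschitz.

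*From $z$ to $z'$.* Condition on $\zeta$, and take the $k'$ witnesses of a set attaining $V_{k'}(z)$. The sum $\sum_i\varphi_6(\langle\nu,e_i\rangle)$ has mean at least $pk'$. Except with probability $e^{-p^2k'/16}$, it is at least $pk'/2\ge2k$. Then at least $2k$ witnesses have $\langle\nu,e_i\rangle>6$, and (13) gives

$$V_{2k}(z')\ge V_{k'}(z)+5\tau.$$

*From $z'$ back to $z$.* Condition instead on $\zeta'$, and take the $2k$ witnesses of a set attaining $V_{2k}(z')$. The sum $\sum_i\varphi_{-2}(\langle\nu',e_i\rangle)$ has mean at least $3k/2$. Except with probability $e^{-k/32}$, it is at least $k$. Then at least $k$ witnesses have $\langle\nu',e_i\rangle>-2$, and (13) gives

$$V_k(z)\ge V_{2k}(z')-3\tau.$$

The two displayed inequalities imply (12). Since $k\ge\ell^2$, the two exponential failure probabilities sum to less than $N^{-2n}$. ∎

### 5.2 Counting the survivors

The reference computed in Step 2 depends on the noise. The next bound therefore holds for all references at once.

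**Lemma 6** *Under the assumptions of Theorem 2(3), the following holds with probability at least $1-N^{-n}$. For every reference $x_0\in\mathcal X_n$ with $x_0\ne y$ and every $2\le m\le n$, at most $CM^5\ell^{O(n)}$ cells satisfy (11).*

**PROOF.** Let $x_*$ minimize $\gamma(y_0-x)$ over $x\in\mathcal X_n$. This choice does not depend on the noise. Put $z=y-x_*$.

Write $\xi=\xi_0+\sigma\zeta$, with $\zeta$ standard Gaussian and independent of $\xi_0$. If $\sigma>0$, condition on $\xi_0$ and apply Lemma 5 to $z$ for each $m$. Also apply Lemma 3 to $\xi$. With probability at least $1-N^{-n}$, all these conclusions hold. In particular, $\gamma(\xi)\le\Gamma_n(\xi)\le\sigma\ell^2$.

Fix $x_0$ and $m$, and put $f=y_0-x_0\in\mathcal X_{M+n}$.

*Case 1: $\gamma\ge\sigma\ell^4$.* This includes $\sigma=0$. Here $\gamma(f)\le2\gamma$, so Lemma 2 gives

$$\|f\|^2=\Gamma_{M+n}(f)^2\le CM\ell\gamma^2.$$

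A cell satisfying (11) has $G_m(Q;f)\ge\gamma/(2\ell)-\sigma\ell^2\ge\gamma/(4\ell)$. If $k$ such cells are $k$-spread, then (a) gives $k\gamma^2/(16\ell^2)\le2\|f\|^2$. Hence $k\le CM\ell^3$, and (b) gives the claim.

*Case 2: $\gamma<\sigma\ell^4$.* Here $\gamma(y_0-x_*)\le\gamma(f)\le2\sigma\ell^4$. By Lemma 2, the difference $x_0-x_*\in\mathcal X_{2n}$ has norm at most $C\sigma\ell^{9/2}$.

Call a cell exceptional if its center is within $(n+2)R$ of a pole of $x_0$ or $x_*$. There are fewer than $K$ exceptional cells. For all other cells, Lemma 1 gives

$$|G_m(Q)-G_m(Q;z)|\le C\ell^{-10}\|x_0-x_*\|\le\sigma\ell^{-5}.$$

Among the $2K$ cells with the largest $G_m(Q;z)$, at least $K$ are not exceptional. Therefore $U_m\ge U'-\sigma\ell^{-5}$. A non-exceptional cell satisfying (11) thus has

$$G_m(Q;z)\ge U'-2\sigma\ell^{-5}-6\sigma\ell^{-3}>U'-2\sigma\ell^{-2}.$$

By Lemma 5, there are at most $C\ell^{O(n)}$ such cells. ∎

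**Proof of Theorem 2(3).** For $n=1$ or $N<N_0$, the claim follows from Theorem 2(2). Otherwise, Steps 2 and 3 always cost at most $CNL^{O(n^2)}$ operations.

On the event of Lemma 6, the list in Step 4 has at most $CM^5\ell^{O(n)}$ cells, and (10) gives the stated bound. The complementary event has probability at most $N^{-n}$. By Theorem 2(2), it contributes at most $CL^{O(n^2)}$ to the expectation. ∎

### 5.3 Convergence to the global minimizer

Theorem 2 controls the objective value. In the presence of noise, this also controls the distance to the minimizer.

**Corollary 1** *Let $y$ be Gaussian with mean $y_0$ and covariance $\Sigma\succeq\sigma^2I$, where $\sigma>0$. Put $\kappa=\mathbb E\|y\|^2/\sigma^2$, and let $0<q<1$. With probability at least $1-q$, the global minimizer $\hat y$ is unique and the output $x$ of Algorithm 1 satisfies*

$$\|x-\hat y\|^2\le(3\kappa/q)\,\varepsilon\,\|y\|^2.$$

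**PROOF.** Put $t=q/(3\kappa)$. Let $\mathcal G$ be the closed set of records $y$ for which some $\hat y\in\mathcal X_n$ satisfies

$$\|y-x\|^2-\|y-\hat y\|^2\ge t\|x-\hat y\|^2\quad\text{for all }x\in\mathcal X_n.$$

By Theorem 2(1), it suffices to show that $\mathcal G$ has probability at least $1-q$.

Let $p(z)$ be a measurable choice of a nearest point to $z$ in $\mathcal X_n$, and put $\Psi(z)=(1-t)z+tp(z)$. The expression $\|y-x\|^2-\|y-p(z)\|^2$ is affine in $y$. It is nonnegative at $y=z$ and equals $\|x-p(z)\|^2$ at $y=p(z)$. Hence $\Psi(z)\in\mathcal G$.

Nearest-point maps satisfy $\langle p(z)-p(z'),z-z'\rangle\ge0$, so $\|\Psi(z)-\Psi(z')\|\ge(1-t)\|z-z'\|$. Thus $\Psi$ multiplies volumes by at least $(1-t)^N$. Moreover $\|\Psi(z)-z\|\le t\|z\|$, so the density $\phi$ of $y$ satisfies

$$\phi(\Psi(z))\ge\phi(z)\Big(1-t\sigma^{-2}\big(\|z\|\|z-y_0\|+\tfrac12\|z\|^2\big)\Big).$$

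Integrating, and using $N\le\kappa$, we obtain $\mathbb P(\mathcal G)\ge(1-t)^N(1-\frac32t\kappa)\ge1-3t\kappa=1-q$. ∎

To obtain $\|x-\hat y\|\le2^{-B}\|y\|$ with probability $1-q$, it is thus enough to take $L=O(B+\log(\kappa/q))$.

## 6 Examples

We illustrate the scope of Theorem 2. These examples are consequences of the theorem; no numerical experiments are reported.

**Example 2** *For $n\le3$, the cost is almost linear for every record. The generic number of complex critical points is about $4.5N^2$ for $n=2$ and $4.5N^3$ for $n=3$. Table 1 gives the comparison for several orders.*

**Table 1.** Growth in $N$, omitting constants and powers of $\log(N/\varepsilon)$.

| $n$ | Complex critical points (generic weights) | Algorithm 1, worst case | Algorithm 1, expected, $M\le N^{2/(5n)}$ |
|---|---|---|---|
| 2 | $N^2$ | $N$ | $N$ |
| 3 | $N^3$ | $N$ | $N$ |
| 6 | $N^6$ | $N^3$ | $N$ |
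| 10 | $N^{10}$ | $N^5$ | $N$ |

**Example 3** *Let $y$ consist of a fixed number of real sinusoids, damped or not, in white Gaussian noise. Then (1) is the maximum likelihood problem over all models of order $n$. Theorem 2(3) covers frequencies closer than $1/N$, and amplitudes so small that the true peaks compete with peaks of the noise. It also covers orders $n$ that are too small or too large.*

**Example 4** *Let $y$ be a noise-free segment of the impulse response of a system of order $M>n$, stable or not. Then (1) is a finite-horizon model reduction problem. Taking $\sigma=0$ in Theorem 2(3) gives a deterministic bound of $C(N+M^{5\lfloor n/2\rfloor})L^{O(n^2)}$ operations.*

## 7 Conclusions and Future Work

For a fixed model order, the number of critical points of the LS realization problem does not determine the cost of finding its global optimum. Realness halves the exponent of $N$ for every record, down to a minimum of one. For records from a system of moderate order in Gaussian noise with a well-conditioned covariance, the exponent drops to one on average. The procedure is deterministic and its answer is always correct to the requested precision. Probability enters only in the running time and in the conditioning of the minimizer.

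The result has clear limits. The threshold $N_0$ and the factor $L^{O(n^2)}$ are far too large for Algorithm 1 to be practical with the parameters chosen here. The algorithm does not list the other local minimizers, and the analysis is in exact arithmetic.

Three questions remain open. The first is whether pruning with computed bounds, in place of the constants of Lemma 1, gives a practical certified solver. The second is whether the worst-case exponent $\lfloor n/2\rfloor$ can be lowered. The third is whether the approach extends to models with inputs.
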